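\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\Os}{O^{*}}
\newcommand{\Bb}{\mathcal{B}_{\beta}}

\title{Exponential Inapproximability of Matrix Optimization over a Linear System with at Most a Norm Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix optimization problem over an uncertain linear system (MOPUL) asks for a transition matrix whose trajectory from a given initial state tracks $N$ reference values. If the spectral norm is bounded by $\beta>1$, the semidefinite programming (SDP) approximation of Xu, Fang and Xing has ratio $O(\beta^N)$. We show that this exponential is essentially optimal even if there is no control, the state is fully observed, and the norm bound is the only constraint: for fixed rational $\beta>1$ and $0<\varepsilon<1$, approximation within $\beta^{N-N^\varepsilon}$ is NP-hard. The problem stays hard without the constraint. It is NP-hard to find a matrix of any norm whose error is within $2^{N^{1-\varepsilon}}$ of the best error at norm at most $\beta$, and to approximate the unconstrained optimum within $2^{N^\kappa}$ for any fixed $\kappa$. In the unconstrained problem the obstacle is the prescribed initial state. If that state may move and its displacement is counted as error, an SDP with Gaussian rounding attains ratio $O(N^2)$, up to an arbitrarily small additive error.
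\end{abstract}

\section{Introduction}\label{sec:1}
Fitting the trajectory of a linear system to data is a basic task in system identification, model reduction and tracking control \cite{AK,Mar,TMM}. The one-step prediction error is convex in the transition matrix and the error of the simulated trajectory is not, so the former is often minimized in place of the latter. Xu, Fang and Xing \cite{XFX} analyzed this substitution for MOPUL, a model that allows controls, an output matrix of full column rank and an arbitrary semidefinite representable constraint set. This paper concerns its simplest case:
\begin{equation}\label{P}
v^*(\mathcal S)\coloneqq\inf_{A\in\mathcal S}F(A),\qquad F(A)\coloneqq\sum_{t=1}^N\nm{A^tr_0-r_t},\tag{P}
\end{equation}
where the initial state $r_0$ and the references $r_1,\dots,r_N$ are given vectors in $\mathbb Q^n$, and $\mathcal S\subseteq\R^{n\times n}$. It is problem (MOPUL1) of \cite{XFX} with $B=O$ and $C=I$, so lower bounds for \eqref{P} apply to the general model. We are mainly interested in $\mathcal S=\R^{n\times n}$ and in the ball $\Bb\coloneqq\{A:\nm A\le\beta\}$, the constraint suggested in \cite[Remark 3.1]{XFX}.

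The guarantees in \cite{XFX} all pay a factor $\sum_{i<N}\beta^i$ to pass from the one-step error to the trajectory error. That paper attributes the intractability of MOPUL to the dynamics and appeals to the hardness of general polynomial optimization, but it gives no reduction and no limit on approximation. Convex upper bounds for the simulation error are developed in \cite{TMM,UM}, and local methods for least-squares fitting with a free initial state in \cite{AK,Mar}. Complexity results for neighboring problems concern feedback stabilization \cite{BT,ACNT} and $H_\infty$ rational approximation \cite{Hinf}. We know of no earlier inapproximability result for \eqref{P}. The question is whether the exponential factor is needed when $\mathcal S$ carries no information that could encode a hard problem.

Our first contribution is that it is needed. For $\mathcal S=\Bb$ with fixed rational $\beta>1$, Theorem \ref{thm:ball} shows that approximation within $\beta^{N-N^\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$. Thus the optimal polynomial-time ratio is $\beta^{N-o(N)}$, and the SDP of \cite{XFX} attains the correct exponent. In the reduction, fast-growing references determine most of $A$, and the remaining coordinates must absorb a mismatch in the initial state. The norm bound turns this task into an interpolation problem with a degree constraint, in the spirit of \cite{BGL}, which we use to encode \textsc{Partition}.

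Our second contribution is a lower bound that survives every relaxation of the constraint. Theorem \ref{thm:all} gives hardness within $2^{N^{1-\varepsilon}}$ for all sets $\mathcal S\supseteq\Bb$ at once, including the box $|a_{ij}|\le\beta$ and the whole space. For the whole space it also excludes the ratio $2^{N^\kappa}$ for every fixed $\kappa$.

Our third contribution locates the source of this second lower bound. If $\mathcal S=\R^{n\times n}$ and the initial state is charged like the other states instead of being prescribed, Theorem \ref{thm:free} gives an SDP approximation with ratio $10(N+1)^2$, up to an arbitrarily small additive error. It needs no assumption on norms or stability.

Section \ref{sec:2} recalls the known guarantee and two facts about contractions. Section \ref{sec:3} proves the lower bounds, Section \ref{sec:4} treats the free initial state, and Section \ref{sec:5} lists what remains open.

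\textbf{Notations.} $\nm\cdot$ is the Euclidean norm of a vector and the spectral norm of a matrix or operator. $\nm\cdot_F$ is the Frobenius norm, and $X^\dag$ is the Moore--Penrose inverse. $\nm\cdot_1$ is the sum of the absolute values of the coefficients of a polynomial, or of the terms of a scalar sequence. For a monic polynomial $c$ of degree $d$, we put $\tilde c(z)\coloneqq z^dc(1/z)$. On a space $\ell_2(\R^p)$ of square-summable sequences, $Z$ is the backward shift $(f_0,f_1,\dots)\mapsto(f_1,f_2,\dots)$. An instance of the NP-complete problem \textsc{Partition} \cite{Karp} is a list of positive integers $s_1,\dots,s_m$, with sum $\bar s$ and binary length $L\ge2$. It is \emph{solvable} if $\sum_is_i\theta_i=0$ for some $\theta\in\{\pm1\}^m$.

\section{Preliminaries}\label{sec:2}
\subsection{The known guarantee}
For \eqref{P}, the SDP of \cite{XFX} minimizes $F^{\rm a}(A)\coloneqq\sum_{t=1}^N\nm{Ar_{t-1}-r_t}$ over $\mathcal S$. The arguments of Theorems 3.5 and 3.6 there give the following bound.

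\begin{lem}[\cite{XFX}]\label{lem:known}
If $\mathcal S\subseteq\Bb$ and $A^{\rm a}$ minimizes $F^{\rm a}$ over $\mathcal S$, then
$F(A^{\rm a})\le(1+\beta)\bigl(\sum_{i=0}^{N-1}\beta^i\bigr)v^*(\mathcal S)$.
For $\beta>1$ this factor is at most $\frac{\beta+1}{\beta-1}\beta^N$.
\end{lem}
\begin{proof}
The errors $e_t=A^tr_0-r_t$ satisfy $e_0=0$ and $e_t-Ae_{t-1}=Ar_{t-1}-r_t$. Hence $F^{\rm a}\le(1+\beta)F$ and $F\le(\sum_{i<N}\beta^i)F^{\rm a}$ on $\Bb$.
\end{proof}

\subsection{Contractions and polynomials}
The next lemma is von Neumann's inequality for Blaschke products. The one after it is an application of the classical shift model of a contraction. See \cite{Rota,SNF} for these tools; we include the proofs.

\begin{lem}\label{lem:vn}
Let $\nm T\le1$, and let $c$ be a real monic polynomial with all roots in the closed unit disc. Then $\nm{c(T)x}\le\nm{\tilde c(T)x}$ for every $x$.
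\end{lem}
\begin{proof}
We have $c=\prod(z-\alpha)$ and $\tilde c=\prod(1-\bar\alpha z)$, where $\alpha$ runs over the roots. For complex vectors $x$,
\[
\nm{(I-\bar\alpha T)x}^2-\nm{(T-\alpha I)x}^2=(1-|\alpha|^2)(\nm x^2-\nm{Tx}^2)\ge0.
\]
The factors commute, so they can be replaced one at a time.
\end{proof}

\begin{lem}\label{lem:real}
Let $\Lambda\in\R^{p\times p}$ have $\nm\Lambda\le1$ and spectral radius less than $1$. Let $c$ be a real monic polynomial of degree $d\ge1$ with all roots in the open unit disc, and put
\[
\varphi=c/\tilde c,\qquad \Gamma=I-\varphi(\Lambda)\T\varphi(\Lambda),\qquad E=\begin{pmatrix}I\\O\end{pmatrix}\in\R^{(p+d)\times p}.
\]
Suppose that $y\in\R^{p+d}$ and $a=E\T y$ satisfy $a\in\operatorname{range}\Gamma$ and $a\T\Gamma^\dag a\le\nm y^2$. Then there is a matrix $T$ with $\nm T\le1$, $TE=E\Lambda$ and $c(T)y=0$.
\end{lem}
\begin{proof}
Let $D=(I-\Lambda\T\Lambda)^{1/2}$, and define $\Omega:\R^p\to\ell_2(\R^{p+1})$ by $\Omega v=((D\Lambda^tv,0))_{t\ge0}$. Then $Z\Omega=\Omega\Lambda$, and a telescoping sum shows that $\Omega$ is an isometry. The operator $\varphi(Z)^*$ is multiplication by $\varphi$ on generating functions. It is an isometry because $|\varphi|=1$ on the unit circle. Hence $P=I-\varphi(Z)^*\varphi(Z)$ is the orthogonal projection onto $\ker\varphi(Z)=\ker c(Z)$, and $\Omega^*P\Omega=\Gamma$.

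The sequence $P\Omega\Gamma^\dag a$ lies in $\ker c(Z)$, is mapped to $a$ by $\Omega^*$, has squared norm $a\T\Gamma^\dag a$, and vanishes in the last coordinate. Add to it a suitable element of $\ker c(Z)$ supported in the last coordinate. We obtain $f$ with
\[
c(Z)f=0,\qquad\Omega^*f=a,\qquad\nm f=\nm y.
\]
The space $\mathcal K=\Omega\R^p+\operatorname{span}\{f,Zf,\dots,Z^{d-1}f\}$ is $Z$-invariant and has dimension at most $p+d$. The columns of $(\Omega,f)$ and of $(E,y)$ have the same Gram matrix. So there is an isometry $V:\mathcal K\to\R^{p+d}$ with $V\Omega=E$ and $Vf=y$. Take $T=V(Z|_{\mathcal K})V^*$.
\end{proof}

\section{Computational intractability}\label{sec:3}
We treat the ball in Subsection \ref{sub:ball} and its supersets in Subsection \ref{sub:all}. The two constructions are independent, and their auxiliary symbols are local to each subsection.

\subsection{The spectral norm constraint}\label{sub:ball}
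\begin{thm}\label{thm:ball}
Fix a rational $\beta>1$ and $0<\varepsilon<1$. It is NP-hard to distinguish instances of \eqref{P} with $v^*(\Bb)\le1$ from instances with $v^*(\Bb)>\beta^{N-N^\varepsilon}$, even when $n\le N^\varepsilon$.
\end{thm}
\begin{proof}
Given an instance of \textsc{Partition}, set
\[
d=8m,\qquad p=4m+(7m+1)(d+1),\qquad n=p+d.
\]
The horizon $N\ge2n$ will be chosen in Step 4. We use small parameters
\[
\delta=N^{-P(L)},\qquad\nu=\delta^{10},\qquad\zeta=\delta^{60},
\]
where $P$ is a polynomial with positive integer coefficients. We write $\Os(\tau)$ for a scalar, vector or matrix of norm at most $N^{P'(L)}\tau$, where the polynomial $P'$ depends only on $\beta$, and not on $N$ or $P$. Finitely many such estimates occur below. We take $P$ so large that $\delta$ times each implied factor is less than $1/10$, and $\bar s\sqrt{3\delta}<1/2$.

\medskip\noindent\textbf{Step 1: construction.}
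Let $\mathcal Q=\{\pm1,\pm2\}$. Label the $11m+1$ numbers $1-l/N$, $1\le l\le11m+1$, as
\[
\lambda_{iq}\quad(1\le i\le m,\ q\in\mathcal Q)\qquad\text{and}\qquad\mu_j\quad(1\le j\le7m+1).
\]
On $\R^{d+1}$, with standard basis $e_0,\dots,e_d$, define $\Lambda_je_l=e_{l+1}$ for $l<d$ and $\Lambda_je_d=\mu_j^{d+1}e_0$. Put
\[
\Lambda=\operatorname{diag}(\lambda_{iq})\oplus\Lambda_1\oplus\dots\oplus\Lambda_{7m+1}\in\R^{p\times p}.
\]
Then $\nm\Lambda\le1$, and the eigenvalues of $\Lambda$ are distinct and lie in the open unit disc. Since $\Lambda_j^{d+1}=\mu_j^{d+1}I$, we have $\nm{\Lambda^{-t}}\le(1-12m/N)^{-2N}\le e^{48m}$ for $0\le t\le N$.

Let $\xi\in\R^p$ be $1$ in each diagonal coordinate and $e_0$ in each block. It is a cyclic vector of $\Lambda$. The matrix $(\xi,\Lambda\xi,\dots,\Lambda^{p-1}\xi)$ has entries in $[0,1]$ with common denominator $N^{(d+1)p}$, so Cramer's rule bounds its inverse. Therefore
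\begin{equation}\label{eq:cond}
\Lambda^{-t}=\Os(1)\quad(0\le t\le N),\qquad(\xi,\Lambda\xi,\dots,\Lambda^{p-1}\xi)^{-1}=\Os(1).
\end{equation}

Signs will be encoded by the zeros $\pm\delta$ of the function
\begin{equation}\label{eq:g}
g(u)\coloneqq\frac{(u^2-\delta^2)^2}{(1-u^2)(1-4u^2)}=\sum_{q\in\mathcal Q}\frac{h_q(u)}{1+qu}.
\end{equation}
This is a partial fraction expansion, with affine numerators
\[
h_{\pm1}(u)=\frac{1\pm u}{16}-\frac{(1-\delta^2)^2}6,\qquad
h_{\pm2}(u)=\frac{1\pm2u}{16}+\frac23\Bigl(\frac14-\delta^2\Bigr)^2.
\]
Put $b_{iq}=\lambda_{iq}^d$. For a real monic polynomial $c$ of degree $d$, put $u_i=\tilde c(\lambda_{i1})-1$ and consider the equations
\begin{align}
\tilde c(\lambda_{iq})&=1+qu_i&&(1\le i\le m,\ q\in\mathcal Q\setminus\{1\}),\label{eq:E1}\\
c(\lambda_{iq})&=b_{iq}\tilde c(\lambda_{iq})+\frac{\nu h_q(u_i)}{2b_{iq}}&&(1\le i\le m,\ q\in\mathcal Q),\label{eq:E2}\\
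\sum_is_iu_i&=0.\label{eq:E3}
\end{align}
Write these $7m+1$ equations as $\ell_j(c)=0$, where $\ell_j$ is the left side minus the right side. Since $c$ is monic, $\ell_j$ can be written as a linear form in all $d+1$ coefficients of $c$, with rational weights $\Os(1)$. The vectors $c(\Lambda_j)e_0$ and $\tilde c(\Lambda_j)e_0$ list the coefficients of $c$ in opposite orders. Hence we can compute rational vectors $a_j=\Os(\nu)$ such that, for all such $c$,
\begin{equation}\label{eq:block}
\nm{c(\Lambda_j)e_0}=\nm{\tilde c(\Lambda_j)e_0},\qquad a_j\T\tilde c(\Lambda_j)e_0=\nu\ell_j(c).
\end{equation}

Let $a\in\R^p$ have the entries $a_{iq}=1-b_{iq}^2\in[1/N,1]$ in the diagonal coordinates, and the vector $a_j$ in block $j$. Put $\sigma=\sum_{i,q}a_{iq}$. Then $\nm a^2\le\sigma+\Os(\nu^2)<\sigma+\delta^{15}$. By bisection we find a rational vector $y=(a,\vartheta,0,\dots,0)\in\R^n$ with
\begin{equation}\label{eq:y}
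\sigma+\delta^{15}\le\nm y^2\le\sigma+2\delta^{15}.
\end{equation}
With $E$ as in Lemma \ref{lem:real}, the instance is
\[
r_0=E\xi+y,\qquad r_t=\beta^tE\Lambda^t\xi\quad(1\le t\le N).
\]

\medskip\noindent\textbf{Step 2: a solvable instance has $v^*(\Bb)=\Os(1)$.}
Let $\sum s_i\theta_i=0$. We seek $c=z^d+f$, with $\deg f<d$, that satisfies \eqref{eq:E1}--\eqref{eq:E3} and has $u_i=\delta\theta_i$. Since $\tilde c(\lambda)=1+\lambda^df(1/\lambda)$, it suffices to have
\[
f(1/\lambda_{iq})=\frac{q\delta\theta_i}{b_{iq}},\qquad
f(\lambda_{iq})=b_{iq}q\delta\theta_i+\frac{\nu h_q(\delta\theta_i)}{2b_{iq}}.
\]
These are $d$ values of size $\Os(\delta)$, prescribed at $d$ points of $[0,2]$ whose mutual distances are at least $1/N$. Lagrange interpolation gives $f$ with $\nm f_1=\Os(\delta)$. In particular $\nm f_1\le\min\{1/2,\beta^{-d}\}$, so all roots of $c$ lie in the open unit disc.

Let $\varphi$ and $\Gamma$ be as in Lemma \ref{lem:real}. The matrix $\Gamma$ is block diagonal, and it is positive semidefinite by Lemma \ref{lem:vn}. By \eqref{eq:E1} and \eqref{eq:E2}, its diagonal part has the entries
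\[
1-\varphi(\lambda_{iq})^2=a_{iq}-\Delta_{iq},\qquad\Delta_{iq}=\frac{\nu h_q(u_i)}{1+qu_i}+\Os(\nu^2).
\]
They are at least $1/(2N)$. Using $g(u_i)=0$ and \eqref{eq:g}, their contribution to $a\T\Gamma^\dag a$ is
\[
\sum_{i,q}\frac{a_{iq}^2}{a_{iq}-\Delta_{iq}}
=\sum_{i,q}\Bigl(a_{iq}+\Delta_{iq}+\frac{\Delta_{iq}^2}{a_{iq}-\Delta_{iq}}\Bigr)=\sigma+\Os(\nu^2).
\]

Now consider the block $\Gamma_j$. We have $\varphi(\Lambda_j)=\Lambda_j^d+\Os(\delta)$ and
\[
I-(\Lambda_j^d)\T\Lambda_j^d=(1-\mu_j^{2d+2})\operatorname{diag}(0,1,\dots,1).
\]
By Weyl's inequality, the second smallest eigenvalue of $\Gamma_j$ is at least $1/(2N)$. By \eqref{eq:block}, the quadratic form of $\Gamma_j$ vanishes at the nonzero vector $\tilde c(\Lambda_j)e_0$, which therefore spans $\ker\Gamma_j$. This vector is orthogonal to $a_j$ because $\ell_j(c)=0$. Thus $a_j\in\operatorname{range}\Gamma_j$ and $a_j\T\Gamma_j^\dag a_j=\Os(\nu^2)$.

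Altogether, $a\in\operatorname{range}\Gamma$ and $a\T\Gamma^\dag a=\sigma+\Os(\delta^{20})\le\nm y^2$. Let $T$ be given by Lemma \ref{lem:real}, and take $A=\beta T\in\Bb$. Then $A^tr_0-r_t=\beta^tT^ty$. From $T^dy=-f(T)y$ we get
\[
\nm{T^ty}\le\nm f_1^{\lfloor t/d\rfloor}\nm y\le\beta^{d-t}\nm y.
\]
Hence $F(A)\le N\beta^d\nm y=\Os(1)$.

\medskip\noindent\textbf{Step 3: if $v^*(\Bb)\le\zeta\beta^N$, the instance is solvable.}
Let $A=\beta T$ attain the minimum, and put $w_t=T^tr_0-E\Lambda^t\xi$. Then $\nm{w_t}\le\zeta\beta^{N-t}=\Os(\zeta)$ for $N-n\le t\le N$. Apply the identity
\[
(TE-E\Lambda)\Lambda^t\xi=w_{t+1}-Tw_t
\]
for $N-p\le t<N$. By \eqref{eq:cond}, $TE-E\Lambda=\Os(\zeta)$. Since $T$ and $\Lambda$ are contractions, telescoping gives
\begin{equation}\label{eq:pin}
T^tE-E\Lambda^t=\Os(\zeta)\quad(0\le t\le N),\qquad T^ty=\Os(\zeta)\quad(N-n\le t\le N),
\end{equation}
where the second estimate uses $T^ty=w_t-(T^tE-E\Lambda^t)\xi$.

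Let $c$ be the characteristic polynomial of the lower right $d\times d$ block of $T$. Its roots lie in the closed unit disc, so $\nm c_1\le2^d$. The lower left block of $T$ is $\Os(\zeta)$. If that block were zero, the last $d$ rows of $c(T)$ would vanish by the Cayley--Hamilton theorem. Hence $c(T)y=Ev_0+\Os(\zeta)$ for some $v_0=\Os(1)$. Multiplying by $T^{N-d}$ and using \eqref{eq:pin} gives $\Lambda^{N-d}v_0=\Os(\zeta)$. By \eqref{eq:cond},
\[
c(T)y=\Os(\zeta).
\]

Let $\pi$ be the Taylor polynomial of $1/\tilde c$ at $0$ of degree $N-d$. Since $1/\tilde c$ is a product of $d$ geometric series with ratios of modulus at most $1$, the coefficients of $\pi$ are at most $N^d$ in modulus. The polynomial $\pi\tilde c-1$ has coefficients $\Os(1)$ and involves only the degrees $N-d+1,\dots,N$. Thus $y'=\pi(T)y$ satisfies
\[
\tilde c(T)y'=y+\Os(\zeta),\qquad c(T)y'=\Os(\zeta).
\]
For $v\in\R^p$ with $v=\Os(1)$, apply Lemma \ref{lem:vn} to $x=Ev-\tau y'$, where $\tau=a\T\tilde c(\Lambda)v/\nm y^2=\Os(1)$. Using \eqref{eq:pin} and $E\T y=a$, we obtain
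\begin{equation}\label{eq:key}
\nm{c(\Lambda)v}^2+\frac{(a\T\tilde c(\Lambda)v)^2}{\nm y^2}\le\nm{\tilde c(\Lambda)v}^2+\Os(\zeta).
\end{equation}
We use this inequality twice.

First let $v$ be $e_0$ in block $j$ and zero elsewhere. By \eqref{eq:block}, $\nu^2\ell_j(c)^2=\Os(\zeta)$. So each of \eqref{eq:E1}--\eqref{eq:E3} holds with error $\Os(\delta^{20})$. The real polynomial $\tilde c$ has $\tilde c(0)=1$ and no zero in $[0,1)$, and its factorization gives $\tilde c(\lambda_{iq})\ge(1-\lambda_{iq})^d\ge N^{-d}$. It follows that $1+qu_i\ge N^{-d}/2$ for all $q\in\mathcal Q$. In particular $|u_i|<1/2$. The numbers $\varphi_{iq}=c(\lambda_{iq})/\tilde c(\lambda_{iq})$ therefore satisfy
\[
\varphi_{iq}^2\ge b_{iq}^2+2b_{iq}(\varphi_{iq}-b_{iq})=b_{iq}^2+\frac{\nu h_q(u_i)}{1+qu_i}+\Os(\delta^{20}).
\]

Next let $v$ have the entries $1/\tilde c(\lambda_{iq})$ in the diagonal coordinates and zero elsewhere. Then \eqref{eq:key} reads
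\[
\sum_{i,q}\varphi_{iq}^2+\frac{\sigma^2}{\nm y^2}\le4m+\Os(\zeta).
\]
Since $\sum b_{iq}^2=4m-\sigma$, the last two displays together with \eqref{eq:g} and \eqref{eq:y} give
\[
\nu\sum_ig(u_i)\le\sigma-\frac{\sigma^2}{\nm y^2}+\Os(\delta^{20})\le\nm y^2-\sigma+\Os(\delta^{20})\le3\delta^{15}.
\]
For $|u|<1/2$ we have $g(u)\ge(u^2-\delta^2)^2$. Hence $|u_i^2/\delta^2-1|\le\sqrt{3\delta}$, and $u_i/\delta$ is within $\sqrt{3\delta}$ of a sign $\theta_i$. The approximate form of \eqref{eq:E3} yields
\[
\Bigl|\sum_is_i\theta_i\Bigr|\le\bar s\sqrt{3\delta}+\Os(\delta^{19})<1.
\]
The sum is an integer, so it is zero.

\medskip\noindent\textbf{Step 4: choice of the horizon.}
Multiply $r_0,\dots,r_N$ by $\delta$. By Steps 2 and 3, solvable instances now have $v^*(\Bb)\le1$, and the others have $v^*(\Bb)>\beta^NN^{-61P(L)}$. Take $N=L^k$, with a constant integer $k$ so large that $N\ge2n$, $n\le N^\varepsilon$ and $N^{61P(L)}\le\beta^{N^\varepsilon}$. All data are rational and computable in time polynomial in $L$.
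\end{proof}

\begin{rem}
Lemma \ref{lem:known} and Theorem \ref{thm:ball} determine the exponent of the best ratio. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method replaces $O(\beta^N)$ by $O(\beta_1^N)$ with a fixed $\beta_1<\beta$. The same limit applies to a fixed control level $\omega$, as in \cite[Theorem 3.3]{XFX}: it is NP-hard to find $A\in\Bb$ with $F(A)\le\omega$, even when the level $\omega\beta^{-N+N^\varepsilon}$ is known to be feasible.
\end{rem}

\subsection{Relaxed or absent constraints}\label{sub:all}
The preceding proof relies on the exact norm bound. We now use only the fact that an orbit in $\R^n$ satisfies a linear recurrence of order $n$. We first encode \textsc{Partition} in such a recurrence, and then realize its solution by a matrix of small norm.

Let $J\ge1$ be an integer, and set
\[
w=8m^3J,\qquad k=5w,\qquad n=2k+2,\qquad N=n+k=120m^3J+2.
\]
Let $K\ge\max\{N,\bar s\}$ be an integer, and put $\delta=K^{-6}$ and $\eta=\delta^2$. Define
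\[
a_i=3w+2J(i+2mi^2)\quad(1\le i\le m),\qquad\mathcal I=\bigcup_i\{a_i,\dots,a_i+J-1\}.
\]
Then $3w<a_i<a_i+J<4w$. The $a_i$ form a progression-free set of a standard kind. Indeed, if $a_l+a_{l'}=2a_i$, then reduction of $l+l'+2m(l^2+l'^2)=2i+4mi^2$ modulo $2m$ gives $l+l'=2i$. So $l^2+l'^2=2i^2$, and $l=l'=i$. As the $a_i$ are congruent modulo $2J$, it follows that
\begin{equation}\label{eq:ap}
j,j'\in\mathcal I,\quad j+j'=2a_i\quad\Longrightarrow\quad j=j'=a_i.
\end{equation}

Let $\iota_\tau$ be the scalar sequence that is $1$ at time $\tau$ and $0$ at other times. For $0\le\tau<n$, put $\psi_\tau=\iota_\tau+\eta^{-1}\iota_{\tau+n}$. Define a sequence $\rho_t\in\mathbb Q^p$, $t\ge0$, with the following $p\le k+4$ coordinate sequences, which we call rows:
\[
\begin{array}{ll}
\text{(R1)}\quad\delta^{-3}\psi_{2k+1},&\text{(R2)}\quad\delta^{-3}\psi_0,\\[1mm]
\text{(R3)}\quad\delta^{-1}\psi_{k+1},&\text{(R4)}\quad\delta^{-1}\psi_\tau\quad(1\le\tau\le k,\ \tau\notin\mathcal I),\\[1mm]
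\text{(R5)}\quad\delta^{-1}\sum_is_i\psi_{a_i},\qquad&\text{(R6)}\quad\delta^{-1}\psi_{2a_i}+\delta\iota_0\quad(1\le i\le m).
\end{array}
\]
For $c=(c_0,\dots,c_n)$ and a sequence $x$, write $[c,x]_j=\sum_{i=0}^nc_ix_{i+j}$.

\begin{lem}\label{lem:no}
Suppose that $x_0,\dots,x_N\in\R^p$ satisfy $x_0=\rho_0$, $\sum_t\nm{x_t-\rho_t}\le K$, and $[c,x]_j=0$ for $0\le j\le k$, for some real $c\ne0$. Then the \textsc{Partition} instance is solvable.
\end{lem}
\begin{proof}
Normalize $\max_i|c_i|=1$. For each row $\varrho$, the corresponding row $e$ of $x-\rho$ satisfies $e_0=0$, $\nm e_1\le K$ and $[c,\varrho]_j=-[c,e]_j$. In particular $|[c,\varrho]_j|\le K$ for $0\le j\le k$.

Row (R1) gives $|c_i|\le\delta^3K$ for $k<i<n$. Row (R2) at $j=0$ gives $|c_0+c_n/\eta|\le\delta^3K$, so $|c_n|\le2\delta^2$. Row (R3) gives $|c_i|\le\delta K$ for $1\le i\le k$. Thus $|c_i|\le\delta K<1$ for all $i\ge1$, and we may assume $c_0=1$. In every row,
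\begin{equation}\label{eq:first}
|[c,\varrho]_j+e_j|\le\delta K^2\qquad(0\le j\le k).
\end{equation}

Put $u_i=c_i/\delta$, so that $|u_i|\le K$ for $i\ge1$. Apply \eqref{eq:first} at $j=0$ to (R4) and (R5). Together with the bound from (R1), this gives
\begin{equation}\label{eq:lin}
|u_\tau|\le\delta K^2\quad(0<\tau<n,\ \tau\notin\mathcal I),\qquad\Bigl|\sum_is_iu_{a_i}\Bigr|\le\delta K^2.
\end{equation}

Consider the $i$th row of (R6), and note that $k<2a_i<2k$. For $1\le j\le k$, inequality \eqref{eq:first} says $|e_j+u_{2a_i-j}|\le\delta K^2$. The equation at $j=0$ is
\[
\delta+u_{2a_i}+\sum_{j=1}^nc_je_j=0.
\]
It has no term $c_0e_0$, since the initial state is prescribed. Dividing by $\delta$ and using the bounds on $c_j$ for $j>k$, we get
\[
\Bigl|1+\sum_{j=1}^ku_je_j\Bigr|\le3\delta K.
\]
The terms with $j\notin\mathcal I$ contribute at most $\delta K^3$ in total. If $j\in\mathcal I\setminus\{a_i\}$, then $2a_i-j\notin\mathcal I$ by \eqref{eq:ap}, so $|e_j|\le2\delta K^2$ and $|u_je_j|\le2\delta K^3$. The term with $j=a_i$ is within $\delta K^3$ of $-u_{a_i}^2$. Consequently,
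\[
|1-u_{a_i}^2|\le3\delta K+2k\delta K^3\le n\delta K^3\le K^{-2}.
\]
So $u_{a_i}$ is within $K^{-2}$ of a sign $\theta_i$. By \eqref{eq:lin}, $|\sum s_i\theta_i|\le\bar sK^{-2}+K^{-4}<1$.
\end{proof}

\begin{lem}\label{lem:yes}
If the \textsc{Partition} instance is solvable, there is a sequence $y_t\in\R^p$, $t\ge0$, that satisfies a scalar linear recurrence of order $n$ and has the following properties:
\begin{enumerate}
\item[\rm(i)] $y_t=\rho_t$ for $t<J$, and $\sum_{t=0}^{N+J}\nm{y_t-\rho_t}\le N^2\bar s$;
\item[\rm(ii)] $\nm{y_t}\le K^{31+13h}$ whenever $h\ge0$ is an integer and $t\le N+(h+1)J$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\sum s_i\theta_i=0$, and let $c$ be the coefficient vector of $1+\delta\sum_l\theta_lz^{a_l}-\eta z^n$. In this proof $j$ ranges over $0,\dots,k+J$. Since $n-k-J>4w$, direct substitution gives
\[
[c,\psi_\tau]_j=\delta\sum_{l:\,\tau-a_l=j}\theta_l\qquad(0\le\tau<n).
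\]
Also, $[c,e]_j=e_j$ for every sequence $e$ supported in $[0,3w]$. So a residual $[c,\varrho]$ supported in $[J,3w]$ is removed by subtracting it from the row $\varrho$.

Rows (R1) and (R2) have zero residual. The residuals of (R3) and (R4) are supported in $[J,3w]$; for (R4) this uses $\tau\notin\mathcal I$. The residual of (R5) at $j=0$ is $\sum s_i\theta_i=0$, and its other nonzero terms occur at positive multiples of $2J$ below $w$. All these residuals can therefore be removed.

From the $i$th row of (R6), first subtract $\sum_l\theta_l\iota_{2a_i-a_l}$, which is supported in $[2w,k]$. The residual at $j$ becomes
\[
\delta\,(\iota_0)_j-\delta\sum_{l,l':\,2a_i-a_l-a_{l'}=j}\theta_l\theta_{l'}.
\]
By \eqref{eq:ap}, it vanishes at $j=0$. Its other nonzero terms occur at positive multiples of $2J$ below $2w$, so it can be removed as well.

Each row has been changed only at times in $[J,k]$, by a sequence $e$ with $\nm e_1\le2m\bar s$. The corrected rows define $y_0,\dots,y_{N+J}$, and (i) holds because $2m(k+4)\le N^2$. Extend $y$ by the recurrence
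\[
y_t=\eta^{-1}\Bigl(y_{t-n}+\delta\sum_l\theta_ly_{t-n+a_l}\Bigr).
\]
The entries of $\rho_t$ are at most $K^{30}$, which gives (ii) for $h=0$. Since $n-a_l>J$, the recurrence gives $\nm{y_t}\le K^{13}\max_{t'\le t-J}\nm{y_{t'}}$ for $t>N+J$. Now (ii) follows by induction on $h$.
\end{proof}

The next lemma takes a weighted window of $J$ consecutive values as the state. This spreads a large growth factor over $J$ stages.

\begin{lem}\label{lem:embed}
Let $\gamma$ be a positive rational with $\gamma^J\ge K^{80}$. In time polynomial in $L$, $J$, $\log K$ and the length of $\gamma$, one can construct $r_0,\dots,r_N\in\mathbb Q^n$ with the following properties.
\begin{enumerate}
\item[\rm(i)] If the instance is solvable, then $F(A)\le3N^3\bar s$ for some $A$ with $\nm A\le(1+2/K)\gamma$.
\item[\rm(ii)] Otherwise, $F(A)>K$ for every $A\in\R^{n\times n}$.
\end{enumerate}
\end{lem}
\begin{proof}
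For $0\le t\le N$, put
\[
\hat\rho_t=(\rho_t,\gamma^{-1}\rho_{t+1},\dots,\gamma^{-(J-1)}\rho_{t+J-1},0,0,\dots)\in\ell_2(\R^p).
\]
We have $\hat\rho_{t+n}=\eta^{-1}\hat\rho_t$ for $1\le t\le k$. Also $\hat\rho_{8w}=0$, since $\rho$ vanishes on $[8w,10w]$. Hence the $\hat\rho_t$ span a space of dimension at most $n$. Add unit vectors to obtain a space $\mathcal L$ of dimension exactly $n$. Gram--Schmidt orthogonalization with approximate normalization gives a rational isomorphism $\Pi:\mathcal L\to\R^n$ with
\[
\nm v\le\nm{\Pi v}\le(1+1/K)\nm v.
\]
Set $r_t=\Pi\hat\rho_t$.

To prove (ii), suppose that $F(A)\le K$. Let $x_t\in\R^p$ be the first term of the sequence $\Pi^{-1}A^tr_0$. Then $x_0=\rho_0$ and $\sum_t\nm{x_t-\rho_t}\le K$. The characteristic polynomial of $A$ gives a recurrence for $x$, so the instance is solvable by Lemma \ref{lem:no}.

To prove (i), take $y$ from Lemma \ref{lem:yes} and put $\hat y_t=(\gamma^{-j}y_{t+j})_{j\ge0}$. For $t\le N$, the part of $\hat y_t$ with $j\ge J$ has norm at most
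\[
\sum_{h\ge1}JK^{31+13h-80h}\le K^{-35}.
\]
Consequently $\nm{\hat y_t}\le K^{32}$ for $t\le N$, and
\[
\nm{\hat y_0-\hat\rho_0}\le K^{-35},\qquad\sum_{t=1}^N\nm{\hat y_t-\hat\rho_t}\le JN^2\bar s+NK^{-35}.
\]
Moreover, $\hat y_{t+1}=\gamma Z\hat y_t$, and the vectors $\hat y_t$, $t\ge0$, span a space of dimension at most $n$.

Since $\nm{\hat y_0}\ge1$, there is a rank-one perturbation $G$ of the identity with $G\hat y_0=\hat\rho_0$ and $\nm{G-I}\le K^{-35}$. The vectors $\hat x_t=G\hat y_t$ satisfy
\[
\hat x_0=\hat\rho_0,\qquad\sum_{t=1}^N\nm{\hat x_t-\hat\rho_t}\le JN^2\bar s+1\le N^3\bar s.
\]
They span a space $\mathcal K$ of dimension at most $n$, and they form an orbit of the operator $\hat A=\gamma GZG^{-1}|_{\mathcal K}$.

It remains to move this orbit into $\mathcal L$. Let $P$ be the orthogonal projection onto $\mathcal L$. A singular value decomposition of $P|_{\mathcal K}$ gives an orthonormal basis $(f_l)$ of $\mathcal K$ and orthonormal vectors $f_l'\in\mathcal L$ with $Pf_l=\sigma_lf_l'$, where $0\le\sigma_l\le1$. Define an isometry $V:\mathcal K\to\mathcal L$ by $Vf_l=f_l'$. Since $(1-\sigma_l)^2\le1-\sigma_l^2$, we have $\nm{Vx-Px}\le\nm{x-Px}$ for $x\in\mathcal K$. As $\hat\rho_t\in\mathcal L$, it follows that
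\[
\nm{V\hat x_t-\hat\rho_t}\le2\nm{\hat x_t-\hat\rho_t}\qquad(0\le t\le N).
\]
In particular $V\hat x_0=\hat\rho_0$. The matrix $A=\Pi V\hat AV^*\Pi^{-1}$ thus satisfies $A^tr_0=\Pi V\hat x_t$. Hence $F(A)\le3N^3\bar s$, and
\[
\nm A\le\gamma\Bigl(1+\frac1K\Bigr)\frac{1+K^{-35}}{1-K^{-35}}\le\Bigl(1+\frac2K\Bigr)\gamma.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:all}
Fix a rational $\beta>1$, a number $0<\varepsilon<1$ and an integer $\kappa\ge1$.
\begin{enumerate}
\item[\rm(a)] It is NP-hard to distinguish instances of \eqref{P} with $v^*(\Bb)\le1$ from instances in which $F(A)>2^{N^{1-\varepsilon}}$ for every $A\in\R^{n\times n}$.
\item[\rm(b)] It is NP-hard to distinguish instances in which $F(A)\le1$ for some $A\in\R^{n\times n}$ from instances in which $F(A)>2^{N^\kappa}$ for every $A\in\R^{n\times n}$.
\end{enumerate}
\end{thm}
\begin{proof}
In both cases we apply Lemma \ref{lem:embed} and divide $r_0,\dots,r_N$ by $3N^3\bar s$.

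For (a), choose an integer $h\ge2$ with $(h+3)(1-\varepsilon)<h$, and take
\[
\gamma=\frac{1+\beta}2,\qquad J=80L^h,\qquad K=\lfloor\gamma^{L^h}\rfloor.
\]
Then $N=O(L^{h+3})$ and $\log_2(K/(3N^3\bar s))=\Omega(L^h)$. For all large $L$ we therefore have $K\ge\max\{N,\bar s\}$, $(1+2/K)\gamma\le\beta$ and $K/(3N^3\bar s)\ge2^{N^{1-\varepsilon}}$. The finitely many smaller instances are decided directly.

For (b), take $J=1$, $K=3N^3\bar s\,2^{N^\kappa}$ and $\gamma=K^{80}$. These numbers have polynomial length.
\end{proof}

\begin{rem}
Part (a) applies to every $\mathcal S\supseteq\Bb$, convex or not. Part (b) shows that a guarantee of the kind in Lemma \ref{lem:known} must depend on more than the dimensions: since $n\le N$ in these instances, no ratio $2^{\operatorname{poly}(n,N)}$ is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.
\end{rem}

\section{Semidefinite approximation with a free initial state}\label{sec:4}
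The quadratic equations in Lemma \ref{lem:no} arose from the condition $e_0=0$. We now remove this condition and consider
\begin{equation}\label{Pf}
v^*_{\rm f}\coloneqq\inf_{A\in\R^{n\times n},\ x_0\in\R^n}\ \sum_{t=0}^N\nm{A^tx_0-r_t}.\tag{P$_{\rm f}$}
\end{equation}
If $N<n$, a small perturbation makes the references linearly independent, and $v^*_{\rm f}=0$. So assume that $k\coloneqq N-n\ge0$.

We use the kernel representation from structured low-rank approximation \cite{Mar}. Let $R=(r_0,\dots,r_N)$, and identify $c\in\R^{n+1}$ with a polynomial of degree at most $n$. Let $M_c\in\R^{(N+1)\times(k+1)}$ have the coefficient vectors of $c,zc,\dots,z^kc$ as its columns. It has full column rank if $c\ne0$. Define linear maps $\mathcal G$ and $\mathcal D$ on symmetric matrices by
\[
\mathcal G(cc\T)=M_c\T M_c,\qquad\mathcal D(cc\T)=M_c\T R\T RM_c.
\]
For a given level $\omega\ge0$, consider the SDP feasibility problem
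\begin{equation}\label{SDP}
Y\succeq0,\qquad\operatorname{tr}Y=1,\qquad\mathcal D(Y)\preceq\omega^2\mathcal G(Y).\tag{SDP$_\omega$}
\end{equation}
Its rounding adapts the Gaussian small-ball argument of Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ}.

\begin{thm}\label{thm:free}
Problem \eqref{SDP} is feasible for every $\omega\ge v^*_{\rm f}$. Given a feasible $Y$, draw $c$ from the Gaussian distribution $\mathcal N(0,Y)$ and put
\[
X=(x_0,\dots,x_N)=R-RM_c(M_c\T M_c)^{-1}M_c\T.
\]
Then, with probability at least $1/2$,
\[
\sum_{t=0}^N\nm{x_t-r_t}\le10(N+1)^2\omega.
\]
Moreover, arbitrarily small perturbations turn $X$ into an orbit of an $n\times n$ matrix.
\end{thm}
\begin{proof}
Let $X'$ be an orbit with objective value at most $\omega$ in \eqref{Pf}. Let $c'$ be the characteristic polynomial of its matrix, scaled to a unit vector. Then $RM_{c'}=(R-X')M_{c'}$ and $\nm{R-X'}\le\omega$, so $Y=c'c'^{\mathrm T}$ is feasible. This proves feasibility for $\omega>v^*_{\rm f}$, and compactness gives it for $\omega=v^*_{\rm f}$.

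Now let $c$ be drawn as stated. Almost surely $c\ne0$, and $\mathcal G(Y)=\mathbb E\,\mathcal G(cc\T)$ is positive definite. For a real polynomial $v$ of degree at most $k$, the product $cv$ has degree at most $N$. The discrete Parseval identity gives
\[
v\T\mathcal G(cc\T)v=\frac1{N+1}\sum_{z^{N+1}=1}|c(z)|^2|v(z)|^2.
\]
For each such $z$, either the real or the imaginary part of $c(z)$ is a centered Gaussian with variance at least $\frac12\mathbb E|c(z)|^2$. Hence
\[
\Pr\bigl(|c(z)|^2<\tau^2\,\mathbb E|c(z)|^2\bigr)\le2\tau/\sqrt\pi\qquad(\tau>0).
\]
Take $\tau=1/(5(N+1))$. By a union bound, $\mathcal G(cc\T)\succeq\tau^2\mathcal G(Y)$ with probability at least $3/4$. Next,
\[
\mathbb E\operatorname{tr}\bigl(\mathcal G(Y)^{-1}\mathcal D(cc\T)\bigr)=\operatorname{tr}\bigl(\mathcal G(Y)^{-1}\mathcal D(Y)\bigr)\le(N+1)\omega^2.
\]
By Markov's inequality, this nonnegative trace is at most $4(N+1)\omega^2$ with probability at least $3/4$. When both events occur,
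\[
\nm{X-R}_F^2=\operatorname{tr}\bigl(\mathcal G(cc\T)^{-1}\mathcal D(cc\T)\bigr)\le100(N+1)^3\omega^2.
\]
The Cauchy--Schwarz inequality gives the stated error bound.

Finally, $XM_c=O$, and $X$ depends continuously on $c\ne0$. After perturbing $c$, we may assume $c_n\ne0$. Perturb $x_0,\dots,x_{n-1}$ to a basis of $\R^n$, and recompute the later states from the recurrence $XM_c=O$. The matrix $A=(x_1,\dots,x_n)(x_0,\dots,x_{n-1})^{-1}$ satisfies $Ax_t=x_{t+1}$ for $t<n$. The recurrence extends this identity to all $t<N$.
\end{proof}

\begin{rem}
Feasibility of \eqref{SDP} is monotone in $\omega$, and $v^*_{\rm f}\le\sqrt{N+1}\,\nm R_F$. Bisection therefore gives ratio $10(N+1)^2$ for \eqref{Pf}, up to an arbitrarily small additive error. Here, as in \cite{XFX}, the solution of an SDP of polynomial size is treated as a primitive; we also assume exact Gaussian samples. Since $v^*_{\rm f}\le v^*(\mathcal S)$ for every $\mathcal S$, the method also approximates \eqref{P} within this ratio if it may leave $\mathcal S$ and move the initial state. Theorem \ref{thm:all} shows that permission to leave $\mathcal S$ alone is not enough.
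\end{rem}

\section{Concluding remarks}\label{sec:5}
For fixed rational $\beta>1$, the exponential factor in the SDP approximation of MOPUL is already forced by an uncontrolled, fully observed system whose only constraint is $\nm A\le\beta$. Without that constraint, the problem remains hard within $2^{N^{1-\varepsilon}}$, even against a competitor of norm at most $\beta$. Releasing the initial state as well brings the ratio down to a polynomial.

Several questions remain. Our reductions use numbers of polynomial length and exponential magnitude, so they do not establish strong NP-hardness. They do not cover the ball with $\beta\le1$, or a fixed state dimension. We do not know whether the gap in Theorem \ref{thm:all}(a) can be raised to $2^{\Omega(N)}$, and we do not claim that the ratio in Theorem \ref{thm:free} is optimal.

\end{document}
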